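# Unbiased quantum state estimation with finitely many single-copy measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of a $d$-level quantum state that are unbiased on all states and use single-copy measurements on $N$ copies. The figure of merit is $N$ times the Hilbert–Schmidt mean-square error, averaged over unitarily equivalent states. For pure states, the Cramér–Rao limit of the covariant measurement is $2(d-1)$. We prove that, for $N\ge 2d$, the optimum over all nonadaptive schemes is $2(d-1)+(d-1)^2/L+O(d^2/L^2)$, where $L=\ln(N/d)$. An unbiased nonadaptive scheme therefore needs exponentially many copies in $d$ to come within any constant factor of that limit. With adaptive measurements, the optimum for pure states and $N\ge d$ is of order $d+d^3/N$, so order $d^2$ copies are necessary and sufficient. Our lower bounds apply to every spectrum. We also give matching constructions for pure states with weak white noise and, in the adaptive case and up to constant factors, for noisy projector states of rank at most $d/2$.

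## I. Introduction

The accuracy of quantum state estimation depends on both the measurement and the processing of its outcomes. A standard figure of merit is the scaled mean-square error (MSE), which is the expected squared Hilbert–Schmidt (HS) distance multiplied by the number $N$ of copies. In linear tomography, its smallest average over unitarily equivalent states is $d^2+d-1-\operatorname{tr}(\rho^2)$ [1]. An overcomplete measurement can do better if the reconstruction operators are matched to the state [2].

Zhu [3] quantified this gain using the *best linear unbiased estimator* (BLUE), which attains the Cramér–Rao bound. He showed that the covariant measurement is the best nonadaptive measurement, and that its scaled MSE tends to $2(d-1)$ in the pure-state limit. Overcompleteness thus turns a quadratic dependence on $d$ into a linear one. The same benchmark has been used to rank measurements [4], and state-dependent reconstruction is now used in shadow estimation [5, 6].

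The BLUE, however, depends on the unknown state. How much of its advantage can be realized by one unbiased estimator with $N$ copies? Unbiasedness matters when estimates are averaged over runs or used to evaluate observables [7–9]. For collective measurements, little is lost. The estimator of Pelecanos, Spilecki, and Wright [9] is unbiased on all states. On pure states it reduces to that of Grier, Pashayan, and Schaeffer [8], whose scaled MSE is $2(d-1)+d(d-1)/N$.

For single-copy measurements, two-step methods approach the Cramér–Rao bound at a full-rank state when the sample is large enough [10, 11]. Finite-sample lower bounds of Barankin type are also available [12, 13]. For a repeated measurement, though, no bound on the variance at a single full-rank state can improve on the Cramér–Rao bound, because the BLUE designed for that state is unbiased everywhere. One has to constrain the variance at many states together; see Ref. [14] for general bounds on extended parameter domains. To our knowledge, no lower bound beyond the Cramér–Rao order was known for the present problem.

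In this paper, we determine the finite-sample optimum for pure states, together with extensions to mixed states. The table summarizes the pure-state results for unbiased estimators, with $N\ge d$ in the middle column and $0<\epsilon\le1$ in the last.

| Measurements | Scaled MSE | Copies for average MSE $\epsilon$ |
|---|---|---|
| Collective [8, 9] | $O(d)$ | $O(d/\epsilon)$ |
| Adaptive single-copy | $\Theta(d+d^3/N)$ | $\Theta(d/\epsilon+d^{3/2}/\sqrt\epsilon)$ |
| Nonadaptive single-copy | $\Theta\big(d+d^2/\ln(2+N/d)\big)$ | $\Theta\big(d/\epsilon+d^2/[\epsilon\ln(d/\epsilon)]\big)$ |

In the nonadaptive case we also find the exact coefficient of the logarithmic correction. For seven qubits, more than $10^{28}$ copies are needed to come within a factor of two of $2(d-1)$.

Adaptivity is known to help for losses that are sensitive to small eigenvalues, such as infidelity [15]. A logarithm related to ours appears in the analysis of relative-entropy risk by Ferrie and Blume-Kohout [16], who use the fact that $N$ random qubit measurements rarely contain an outcome of probability far below $1/N$. Our separation concerns the HS distance and is caused by unbiasedness: biased nonadaptive estimators do achieve scaled MSE $O(d)$ on pure states [17]. We show that such estimators respond only weakly to small changes of the state.

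Section II introduces the setting and three lemmas. Section III treats nonadaptive measurements, and Sec. IV treats adaptive measurements. Section V extends the bounds to biased estimators, and Sec. VI gives a summary.

## II. Unbiased state reconstruction with finite samples

In this section we define the problem and collect the tools. Throughout, $d\ge2$, $\|\cdot\|$ is the HS norm, and a scalar also denotes that multiple of the identity. For a unit vector $x$, let $\Pi_x=|x\rangle\langle x|$ and $\bar\Pi_x=\Pi_x-1/d$. The symbols $\psi$ and $\varphi$ denote rank-one projectors. All constants implicit in $O$ and $\Theta$ are absolute.

### A. Measurement schemes and figure of merit

A single-copy scheme measures $N$ copies one at a time. The measurements may depend on a common random seed $\omega$. In an *adaptive* scheme they may also depend on earlier outcomes, whereas in a *nonadaptive* scheme they may not. An estimator $T$ is a measurable function of the seed and outcomes, with values in the Hermitian operators. It is *unbiased* if $\mathrm E_\rho T=\rho$ for every state $\rho$.

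Let $V(\rho)=\mathrm E_\rho\|T-\mathrm E_\rho T\|^2$, and let a long overline denote the Haar average over the orbit $\{U\rho U^\dagger\}$. Define

$$
\mathcal R_{\rm na}(\rho,N)=\inf_{\text{nonadaptive}}N\overline V,\qquad
\mathcal R_{\rm ad}(\rho,N)=\inf_{\text{adaptive}}N\overline V, \tag{1}
$$

where the infima run over schemes and unbiased estimators. Both may be designed for the spectrum of $\rho$. Our main examples are the states considered in Ref. [3],

$$
\rho_r(s)=\frac srP+\frac{1-s}{d},\qquad 0\le s\le1, \tag{2}
$$

where $P$ is a projector of rank $r$.

Two reductions apply to all lower bounds. First, splitting outcomes loses no information. We may therefore assume that measurement $i$ has elements $\Pi_{x_i}\,d\nu_i(\xi_i)$, where $x_i$ is determined by the outcomes so far and the seed. Taking the trace gives $\int d\nu_i=d$. The record has density $\prod_ip_i$, with $p_i=\langle x_i|\rho|x_i\rangle$, relative to a finite measure that does not depend on $\rho$.

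Second, the orbit average of $\prod_ip_i$ is a positive continuous function of $x_1,\dots,x_N$, so it is bounded away from zero. An unbiased estimator with $\overline V<\infty$ is thus square integrable for this reference measure. Its mean, variance, and conditional means are then polynomials in $\rho$. The last have square-integrable coefficients, which justifies the exchanges of derivatives and integrals below. By continuity under the addition of white noise, it suffices to prove each lower bound for states of full rank.

For any square-integrable estimator, let $J_\rho(H)$ be the derivative of $\mathrm E_\rho T$ in a traceless Hermitian direction $H$. Define the *average response*

$$
\gamma=\frac1{d^2-1}\sum_b\overline{\operatorname{tr}[H_bJ_\rho(H_b)]}, \tag{3}
$$

where $\{H_b\}$ is an orthonormal basis of traceless Hermitian operators. Unbiased estimators have $J_\rho(H)=H$ and $\gamma=1$.

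### B. Efficiency of the covariant measurement

The covariant measurement has elements $d\,\Pi_x\,d\mu(x)$, where $\mu$ is the normalized Haar measure. Its *canonical linear estimator* (CLE) is the sample mean of $(d+1)\Pi_x-1$. The CLE is unbiased and has scaled MSE $d^2+d-1-\operatorname{tr}(\rho^2)$.

For a positive definite operator $\sigma$, not necessarily normalized, define

$$
\bar{\mathcal F}(\sigma)=d\int d\mu(x)\frac{|\bar\Pi_x\rangle\!\rangle\langle\!\langle\bar\Pi_x|}{\langle x|\sigma|x\rangle},\qquad
\mathcal E_{\rm cov}(\sigma)=\operatorname{Tr}\bar{\mathcal F}(\sigma)^{-1}. \tag{4}
$$

Here double kets are operators regarded as vectors, and the inverse is taken on traceless Hermitian operators. The function $\mathcal E_{\rm cov}$ is unitarily invariant and homogeneous of degree one. On states it is the scaled MSE of the BLUE [3], whose reconstruction operators can be written as

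$$
\Theta^\sigma_x=\frac{\sigma}{\operatorname{tr}\sigma}+\frac{\bar{\mathcal F}(\sigma)^{-1}\bar\Pi_x}{\langle x|\sigma|x\rangle}.
$$

Using Eq. (4) and $\int d\mu\,\bar\Pi_x=0$, one finds, for every state $\rho$,

$$
d\int d\mu\,\langle x|\rho|x\rangle\Theta_x^\sigma=\rho,\qquad
d\int d\mu\,\langle x|\sigma|x\rangle\|\Theta_x^\sigma\|^2=\mathcal E_{\rm cov}(\sigma)+\frac{\operatorname{tr}(\sigma^2)}{\operatorname{tr}\sigma}. \tag{5}
$$

The logarithmic divergence of $\bar{\mathcal F}$ near pure states was observed in Ref. [3]. We need a version that is uniform in $d$, proved in Appendix A.

**Lemma 1.** *Let $u>0$ and $\ell=\ln[1+1/(du)]$. Then*

$$
\mathcal E_{\rm cov}(\psi+u)\ge2(d-1)+\frac{(d-1)^2}{\ell}. \tag{6}
$$

*If $\ell\ge3$, the two sides differ by $O(d^2/\ell^2)$.*

Our constructions use a preliminary estimate. The following guarantee is standard (cf. Ref. [17]); Appendix B gives a proof.

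**Lemma 2.** *Let $\rho=\rho_r(s)$ with $s\ge1/2$. Let $R$ project onto $r$ leading eigenvectors of the CLE obtained from $k\ge d$ covariant measurements. For an absolute constant $C_1\ge1$,*

$$
\mathrm E\operatorname{tr}[(1-R)\rho]\le C_1\Big(1-s+\frac{dr^2}{k}\Big). \tag{7}
$$

### C. Derivatives along unitarily equivalent states

Let $\{E_a\}$ be an orthonormal basis of all Hermitian operators. For a smooth function $g$ on an orbit, define $\nabla g$ by

$$
\nabla_ag(\rho)=\frac{d}{d\tau}\,g\big(e^{i\tau E_a}\rho\,e^{-i\tau E_a}\big)\Big|_{\tau=0}.
$$

If $g$ is operator valued, set $\|\nabla g\|^2=\sum_a\|\nabla_ag\|^2$. Outcomes are always held fixed in these derivatives.

From now on, $\kappa$ denotes any number with $\kappa\ge\lambda_{\max}(\rho)-\lambda_{\min}(\rho)$. The choice $\kappa=1$ is always allowed.

**Lemma 3.** *Let $\rho$ have full rank, and let $p=\langle x|\rho|x\rangle$. For every fixed $x$ and smooth $g$,*

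$$
\overline{g\,(1-dp)}=-\tfrac12\,\overline{\nabla g\cdot\nabla p}, \tag{8}
$$

$$
|\nabla p|^2\le2\kappa p. \tag{9}
$$

*For every rank-one measurement $\Pi_x\,d\nu$, real vector $v$, and square-integrable Hermitian-operator-valued function $h$ of the outcome,*

$$
\int d\nu\,\frac{(v\cdot\nabla p)^2}{p}\le2\kappa|v|^2,\qquad
\Big\|\int d\nu\,\nabla p\otimes h\Big\|^2\le2\kappa\int d\nu\,p\,\|h\|^2. \tag{10}
$$

In Eq. (8), $dp$ is the product of $d$ and $p$. The proof is in Appendix C. Integration by parts over a prior is familiar from the van Trees inequality [18]. Here it serves to control the estimator on outcomes of small probability.

## III. Limitation of nonadaptive measurements

In this section we show that a finite sample limits unbiased estimation in the same way as added white noise. We then show that the resulting bound is sharp near pure states.

### A. Finite sample size as white noise

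The BLUE gains its efficiency by assigning very large reconstruction operators to outcomes nearly orthogonal to the true state. These operators change rapidly with the state. An estimator that infers the state from other outcomes must pay for this dependence with additional variance. The following theorem makes the cost precise.

**Theorem 1.** *For every state $\rho$ and every $N\ge1$,*

$$
\mathcal R_{\rm na}(\rho,N)\ge\mathcal E_{\rm cov}(\alpha\rho+\eta), \tag{11}
$$

*where*

$$
\eta=\frac1{8\kappa^2N+4d},\qquad \alpha=1-(2d+4\kappa^2)\eta\ge\frac12 .
$$

*Proof.* Condition on the seed, so that the outcomes are independent. The first two orders of the Hoeffding decomposition [19] of $T$ are

$$
T_i=\mathrm E[T|\xi_i]-\mathrm ET,\qquad
T_{ij}=\mathrm E[T|\xi_i,\xi_j]-T_i-T_j-\mathrm ET .
$$

These functions depend on $\rho$. They are mutually orthogonal, and each has mean zero in each of its outcome variables. Put

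$$
V_1=\sum_i\mathrm E\|T_i\|^2,\qquad V_2=\sum_{i<j}\mathrm E\|T_{ij}\|^2 .
$$

Then $V_1+V_2$ is at most the conditional variance of $T$.

Differentiating the product density and using $\int d\nu_j\nabla p_j=0$ gives

$$
\nabla\mathrm E[T|\xi_i]=\sum_{j\ne i}\int d\nu_j\,\nabla p_j\otimes(T_j+T_{ij}),\qquad
\nabla\mathrm ET=\sum_j\int d\nu_j\,\nabla p_j\otimes T_j .
$$

Subtraction yields

$$
\nabla T_i=\sum_{j\ne i}\int d\nu_j\,\nabla p_j\otimes T_{ij}-\int d\nu_i\,\nabla p_i\otimes T_i .
$$

The sum has mean zero in $\xi_i$, and the last term does not depend on $\xi_i$. The two are therefore orthogonal. Equation (10) and the Cauchy–Schwarz inequality for the sum over $j$ imply

$$
\sum_i\mathrm E\|\nabla T_i\|^2\le2\kappa\big[2(N-1)V_2+V_1\big]. \tag{12}
$$

Next, Eqs. (8) and (9) give, for any smooth real function $f$ on the orbit,

$$
\overline{f^2(1-dp)}=-\overline{f\,\nabla f\cdot\nabla p}\le\tfrac12\overline{f^2}+\kappa\,\overline{p|\nabla f|^2}.
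$$

Rearranging, we obtain an inequality of Hardy type,

$$
\overline{f^2}\le2\kappa\,\overline{p|\nabla f|^2}+2d\,\overline{pf^2}. \tag{13}
$$

Apply it to each real component of $T_i$ at fixed $\xi_i$, integrate over $\nu_i$, and sum over $i$. By Eq. (12),

$$
\sum_i\int d\nu_i\,\overline{\|T_i\|^2}\le8\kappa^2(N-1)\overline{V_2}+(2d+4\kappa^2)\overline{V_1}.
$$

Multiply by $\eta$ and add $\alpha\overline{V_1}$. The right side is then at most $\overline{V_1}+\overline{V_2}$. Averaging over the seed gives

$$
\mathrm E_\omega\sum_i\int d\nu_i\,\overline{\langle x_i|\sigma|x_i\rangle\|T_i\|^2}\le\overline V,\qquad \sigma=\alpha\rho+\eta. \tag{14}
$$

So far unbiasedness has not been used. For traceless $H$, differentiation of the product density gives

$$
J_\rho(H)=\mathrm E_\omega\sum_i\int d\nu_i\,\langle x_i|H|x_i\rangle T_i . \tag{15}
$$

Let $\mathcal C=\bar{\mathcal F}(\sigma)^{-1}$. Substitute $H=\mathcal CH_b$, take the inner product with $H_b$, and sum over $b$. Since $J_\rho(H)=H$,

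$$
\operatorname{Tr}\mathcal C=\mathrm E_\omega\sum_i\int d\nu_i\operatorname{tr}\big[(\mathcal C\bar\Pi_{x_i})T_i\big].
$$

The left side is constant on the orbit. Average over the orbit and use the Cauchy–Schwarz inequality with Eq. (14):

$$
(\operatorname{Tr}\mathcal C)^2\le\overline V\;\mathrm E_\omega\sum_i\int d\nu_i\,\overline{\|\mathcal C\bar\Pi_{x_i}\|^2/\langle x_i|\sigma|x_i\rangle}.
$$

By covariance, the last average equals the average over $x_i$ at fixed $\sigma$. By Eq. (4), this is $\operatorname{Tr}[\mathcal C\bar{\mathcal F}(\sigma)\mathcal C]/d=\operatorname{Tr}\mathcal C/d$. Each $\nu_i$ has mass $d$, so $\operatorname{Tr}\mathcal C\le N\overline V$. ∎

### B. Optimal efficiency on nearly pure states

**Theorem 2.** *For pure states and every $N\ge1$,*

$$
\mathcal R_{\rm na}(\psi,N)\ge\frac{4N+d-2}{4N+2d}\left[2(d-1)+\frac{(d-1)^2}{\ln(3+8N/d)}\right]. \tag{16}
$$

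*If $\delta:=1-s+d/N\le1/2$ and $L=\ln(1/\delta)$, then*

$$
\mathcal R_{\rm na}(\rho_1(s),N)=2(d-1)+\frac{(d-1)^2}{L}+O\Big(\frac{d^2}{L^2}\Big). \tag{17}
$$

*The upper bound in Eq. (17) is achieved at every state of the orbit by the covariant measurement with a single unbiased estimator.*

*Proof of the lower bounds.* Take $\kappa=1$ in Theorem 1. Then $\alpha$ is the prefactor in Eq. (16), and $\alpha\psi+\eta=\alpha(\psi+u)$ with $u=1/(8N+2d-4)$. Lemma 1 and homogeneity give Eq. (16).

For Eq. (17), write $\alpha\rho_1(s)+\eta=\alpha s(\psi+u)$. Since $N\ge d$,

$$
du=\frac{\alpha(1-s)+d\eta}{\alpha s}\ge1-s+d\eta\ge\frac\delta{12},\qquad \alpha s\ge1-\delta .
$$

Thus $\ell\le L+\ln13$, and

$$
\mathcal R_{\rm na}\ge(1-\delta)\Big[2(d-1)+\frac{(d-1)^2}{L+\ln13}\Big].
$$

This suffices because $\delta L$ and $\delta L^2$ are bounded.

*Proof of the upper bound.* If $\delta$ exceeds a fixed positive constant, the error term is of order $d^2$ and the CLE suffices. We may therefore assume that $\delta$ is below a small absolute constant.

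We use a sequential form of the two-step method [10, 11], in which only the reconstruction operators are updated. Perform the covariant measurement on every copy. Let $k_0=\lceil\sqrt\delta N\rceil$, so that $d\le k_0\le2\sqrt\delta N\le N/2$. For $k_0\le k<N$, let $\varphi_k$ be the projector of Lemma 2, with $r=1$, computed from the first $k$ outcomes. Define

$$
u_k=\frac{2C_1\delta N}{dk},\qquad \sigma_k=\varphi_k+u_k,\qquad
T=\frac1{N-k_0}\sum_{k=k_0}^{N-1}\Theta^{\sigma_k}_{x_{k+1}}. \tag{18}
$$

By Eq. (5), each summand has conditional mean $\rho$ given the earlier outcomes, whatever the state $\rho$. Hence $T$ is unbiased, and the errors of its summands are orthogonal.

Now let $\rho=\rho_1(s)$. Lemma 2 gives

$$
e_k:=\mathrm E\operatorname{tr}[(1-\varphi_k)\rho]\le C_1\delta N/k\le(d-1)u_k .
$$

The operator $K=d\int d\mu\,\|\Theta_x^{\sigma_k}\|^2\Pi_x$ commutes with all unitaries that fix $\varphi_k$. So $K=K_1\varphi_k+K_2(1-\varphi_k)$, where $K_1,K_2\ge0$ depend only on $d$ and $u_k$. By Eq. (5),

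$$
\mathrm E\|\Theta^{\sigma_k}_{x_{k+1}}\|^2=K_1(1-e_k)+K_2e_k\le\operatorname{tr}(\sigma_kK)\le\mathcal E_{\rm cov}(\sigma_k)+1+u_k .
$$

Since $\operatorname{tr}(\rho^2)\ge1-2\delta$ and $u_k=O(\sqrt\delta)$, this summand has variance at most $\mathcal E_{\rm cov}(\sigma_k)+O(\sqrt\delta)$.

Put $y_k=\ln(2C_1N/k)$. For small $\delta$ we have $0\le y_k\le\ln(2C_1)+L/2\le3L/4$. The parameter of Lemma 1 therefore satisfies

$$
\ell_k\ge L-y_k\ge L/4\ge3,\qquad \frac1{\ell_k}\le\frac1L+\frac{4y_k}{L^2}.
$$

The mean of $y_k$ over $k_0\le k<N$ is $O(1)$, because $\sum_{k=1}^N\ln(N/k)\le N$. By Lemma 1, the mean variance of the summands is at most $2(d-1)+(d-1)^2/L+O(d^2/L^2)$. The scaled MSE is this mean multiplied by $N/(N-k_0)=1+O(\sqrt\delta)$, and the extra factor is absorbed in the error term. ∎

Theorem 2, together with the CLE for $N<2d$, gives the last row of the table in Sec. I. It also determines, up to a constant factor, the sample size at which the Cramér–Rao limit becomes accurate.

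**Corollary.** *There is an absolute constant $c_0>0$ such that, for $0<\theta\le c_0d$, the smallest $N$ with $\mathcal R_{\rm na}(\psi,N)\le2(d-1)(1+\theta)$ is*

$$
N=\Theta\big(d\,e^{(d-1)/(2\theta)}\big). \tag{19}
$$

*Proof.* By Eq. (17), there is an absolute $C\ge1$ such that, for $L=\ln(N/d)\ge2C$,

$$
\frac{(d-1)^2}{L+C}\le\mathcal R_{\rm na}(\psi,N)-2(d-1)\le\frac{(d-1)^2}{L-C}.
$$

Let $L_0=(d-1)/(2\theta)$, and choose $c_0$ so that $L_0\ge5C$. Then $L\ge L_0+C$ is sufficient, and $L\ge L_0-C$ is necessary whenever $L\ge2C$.

Suppose a sample size with $L<2C$ met the target. Averaging independent runs shows that all its multiples would do so too. One of them has $2C\le L\le2C+\ln2<L_0-C$, a contradiction. ∎

The seven-qubit figure in Sec. I follows from Eq. (16) with $d=128$. For $N<10^6$, the prefactor is at least $1/2$ and the logarithm is below $12$. For $10^6\le N\le10^{28}$, the prefactor exceeds $0.999$ and the logarithm is below $62$. In both cases the bound exceeds $4(d-1)$.

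## IV. Tomographic significance and limitation of adaptive measurements

An adaptive scheme can concentrate its outcomes near the kernel of the state. In this section we show that this removes the exponential cost but leaves a polynomial one.

### A. A lower bound for every spectrum

Let $\mathcal E_0=d^2+d-1-1/d$, the scaled MSE of the CLE at the completely mixed state.

**Theorem 3.** *For every state $\rho$, every adaptive single-copy scheme on $N\ge1$ copies, and every square-integrable estimator,*

$$
N\overline V\ge\frac{\gamma^2\,\mathcal E_0}{\big(1+\kappa\sqrt{3N/d}\,\big)^2}. \tag{20}
$$

*In particular, $\mathcal R_{\rm ad}(\rho,N)$ obeys this bound with $\gamma=1$.*

*Proof.* Include the seed in the first outcome, and write $\mathrm E_i$ for expectation conditional on the first $i$ outcomes. The increments $D_i=\mathrm E_iT-\mathrm E_{i-1}T$ satisfy $\sum_i\mathrm E\|D_i\|^2=V$.

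We first bound their gradients. Define $B_i=\int d\nu_i\,\nabla p_i\otimes D_i$, which depends only on the outcomes before step $i$. By Eq. (10),

$$
\sum_i\mathrm E\|B_i\|^2\le2\kappa V .
$$

Differentiating $\int d\nu_i\,p_iD_i=0$ gives $\mathrm E_{i-1}\nabla D_i=-B_i$. Thus $Y_i=\nabla D_i+B_i$ is a martingale difference sequence. Since $T$ does not depend on $\rho$,

$$
\sum_iY_i=\sum_iB_i-\nabla\mathrm ET .
$$

The last term is deterministic. Hence $\sum_i\mathrm E\|Y_i\|^2$ is the variance of $\sum_iB_i$, which is at most $N\sum_i\mathrm E\|B_i\|^2$. As $Y_i$ and $B_i$ are orthogonal,

$$
\sum_i\mathrm E\|\nabla D_i\|^2\le2\kappa(N+1)V. \tag{21}
$$

For traceless $H$, differentiation of the density gives

$$
J_\rho(H)=\sum_i\mathrm E\int d\nu_i\,\langle x_i|H|x_i\rangle D_i .
$$

Here $\mathrm E_iT$ has been replaced by $D_i$, which is allowed because $\int d\nu_i\langle x_i|H|x_i\rangle=0$. With $f_i=\operatorname{tr}(\bar\Pi_{x_i}D_i)$, Eq. (3) becomes

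$$
\gamma(d^2-1)=\sum_i\overline{\mathrm E(f_i/p_i)}. \tag{22}
$$

Set $W=(1-1/d)\overline V$. Since $\|\bar\Pi_x\|^2=1-1/d$, we have

$$
\sum_i\overline{\mathrm Ef_i^2}\le W,\qquad \sum_i\overline{\mathrm E|\nabla f_i|^2}\le2\kappa(N+1)W. \tag{23}
$$

Let $z_i=\nabla p_i/p_i$ and $S_i=\sum_{j\le i}z_j$. The $z_i$ are martingale differences. Equations (9) and (10) give

$$
\mathrm E|z_i|^2\le2\kappa d,\qquad \mathrm E|S_i|^2\le2\kappa d\,i,\qquad
\mathrm E(z_i\cdot S_{i-1})^2\le4\kappa^2d\,(i-1). \tag{24}
$$

Fix the first $i$ outcomes and apply Eq. (8) to $g=wf_i$, where $w=\prod_{j<i}p_j$. Since $\nabla w=wS_{i-1}$,

$$
\overline{wf_i}=d\,\overline{wp_if_i}-\tfrac12\,\overline{w\,\nabla p_i\cdot(\nabla f_i+f_iS_{i-1})}.
$$

Integrating over these outcomes and summing over $i$ turns Eq. (22) into

$$
\gamma(d^2-1)=\sum_i\overline{\mathrm E\big[d\,f_i-\tfrac12z_i\cdot\nabla f_i-\tfrac12f_i\,z_i\cdot S_{i-1}\big]}.
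$$

Apply the Cauchy–Schwarz inequality to each of the three terms, using Eqs. (23) and (24):

$$
|\gamma|(d^2-1)\le\sqrt{NW}\left[d+\kappa\sqrt d\Big(\sqrt{N+1}+\sqrt{(N-1)/2}\Big)\right].
$$

The sum in parentheses is at most $\sqrt{3N}$. Equation (20) follows because $\mathcal E_0=(d^2-1)^2/[d(d-1)]$. ∎

The CLE has scaled MSE at most $\mathcal E_0$. Theorem 3 therefore extends its optimality among linear estimators [1]: when $N\kappa^2=o(d)$, it is optimal up to a factor $1+o(1)$ among all unbiased estimators and all adaptive single-copy schemes.

### B. Optimal efficiency on noisy projector states

**Theorem 4.** *For $1\le r\le d/2$, $0\le s\le1$, and $N\ge1$,*

$$
\mathcal R_{\rm ad}(\rho_r(s),N)=\Theta\Big(rd+d^2\min\Big\{1,\;1-s+\frac{dr^2}{N}\Big\}\Big). \tag{25}
$$

*The upper bound is achieved at every state of the orbit by a scheme with at most two stages.*

*Proof of the lower bound.* Theorem 3 with $\kappa=1/r$ and $\mathcal E_0\ge d^2$ gives

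$$
\mathcal R_{\rm ad}\ge\frac{d^2}8\min\Big\{1,\frac{dr^2}N\Big\}.
$$

The other terms follow from Cramér–Rao arguments of the kind used in Ref. [10]. By continuity, assume $0<s<1$. Since $p_i\ge(1-s)/d$, we have $\mathrm E\,p_i^{-2}\le d^2/(1-s)$. Equations (22) and (23) and the Cauchy–Schwarz inequality then give

$$
\mathcal R_{\rm ad}\ge(1-s)\mathcal E_0 .
$$

Next, unbiasedness implies $\nabla_a\rho=\mathrm E[(S_N)_a(T-\rho)]$. Let $A=\sum_a(S_N)_aE_a$ and take $\kappa=s/r$, so that $\|[A,\rho]\|\le\kappa|S_N|$. By Eq. (24),

$$
\sum_a\|\nabla_a\rho\|^2=\mathrm E\operatorname{tr}\{i[A,\rho](T-\rho)\}\le\kappa\sqrt{2\kappa dNV}.
$$

The left side equals $2[d\operatorname{tr}(\rho^2)-1]=2s^2(d-r)/r$. Hence

$$
\mathcal R_{\rm ad}\ge2sr(d-r)^2/d\ge srd/2 .
$$

Since $rd\le srd+(1-s)d^2$, the three bounds together prove the lower bound in Eq. (25).

*Proof of the upper bound.* If $1-s+dr^2/N\ge1/2$, use the CLE. Otherwise $s>1/2$ and $N>2d$. Use $\lfloor N/2\rfloor$ copies to obtain the projector $R$ of Lemma 2, and set $Q=1-R$ and $n=d-r$. On each remaining copy, choose one of the following procedures with probability $1/2$.

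1. Perform the covariant measurement. Output $2(G-QGQ)$, where $G=(d+1)\Pi_x-1$.
2. Perform the measurement consisting of $R$ and the covariant measurement on the range of $Q$. Output zero on outcome $R$, and $2[(n+1)\Pi_y-Q]$ on outcome $y$.

For every state, the two outputs have means $2(\rho-Q\rho Q)$ and $2Q\rho Q$. The average of all outputs is therefore unbiased.

Use $G^2=(d^2-1)\Pi_x+1$ and $\mathrm E\,\Pi_x=(1+\rho)/(d+1)$. Given $R$,

$$
\mathrm E\|G-QGQ\|^2\le2\,\mathrm E\operatorname{tr}(RG^2)\le2[(d-1)(r+1)+r]\le4rd .
$$

In the second procedure, a nonzero output has probability $\operatorname{tr}(Q\rho)$ and squared norm $4(n^2+n-1)\le4d^2$. Each output thus has second moment at most $8rd+2d^2\,\mathrm E\operatorname{tr}(Q\rho)$. There are at least $N/2$ outputs, and their errors are orthogonal. So

$$
NV\le16rd+4d^2\,\mathrm E\operatorname{tr}(Q\rho),
$$

and Lemma 2 completes the proof. ∎

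Setting $r=s=1$ gives the adaptive row of the table in Sec. I.

## V. Extension to biased estimators

Theorem 3 already allows bias, through the response $\gamma$. In this section we give a nonadaptive counterpart.

Equations (14) and (15) hold for every square-integrable estimator. Take the trace of Eq. (15) as in Eq. (3), and apply the Cauchy–Schwarz inequality with Eq. (14). This gives

$$
\gamma^2(d^2-1)^2\le N\overline V\,(d-1)\int\frac{d\mu(x)}{\langle x|\alpha\rho+\eta|x\rangle}.
$$

By continuity, the inequality also holds for pure states. With $\kappa=1$, the integral is then $(d-1)I_{d-2}/\alpha$, where $I_m$ is defined in Eq. (A1) and $u=1/(8N+2d-4)$. Using that equation and $\alpha\ge1/2$, we find that every nonadaptive scheme satisfies, on the orbit of pure states,

$$
N\overline V\ge\frac{\gamma^2(d+1)^2}{2\ln[3+8N/(d-1)]}. \tag{26}
$$

A nonadaptive estimator with average scaled MSE $O(d)$ on pure states must therefore have

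$$
|\gamma|=O\Big(\sqrt{\ln(2+N/d)/d}\Big).
$$

Its average response at pure states tends to zero whenever $\ln N=o(d)$. The exponential cost thus persists if unbiasedness is weakened to the requirement that $\gamma$ stay above a positive constant.

## VI. Summary

We have determined how far the efficiency of the BLUE can be realized by an estimator that is unbiased on all states and does not know the eigenvectors of the true state. For pure states with weak white noise, a nonadaptive experiment on $N$ copies behaves like an infinite one with additional noise $d/N$, to the accuracy of Eq. (17). The covariant measurement remains optimal to this accuracy, but the linear scaling in $d$ found in Ref. [3] sets in only at exponentially large $N$. One round of adaptation reduces the required sample size to order $d^2$, and further adaptation does not improve this order.

The sharp constants in Theorem 4 remain open, as do matching upper bounds for general spectra.

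## Appendix A: Proof of Lemma 1

For $m\ge0$, the function $(1-t)^m$ on $[0,1]$ lies between $0$ and $1$ and has integral $1/(m+1)$. Since $1/(t+u)$ is decreasing,

$$
I_m:=\int_0^1\frac{(1-t)^m}{t+u}\,\mathrm dt\le\int_0^{1/(m+1)}\frac{\mathrm dt}{t+u}=\ln\Big[1+\frac1{(m+1)u}\Big]. \tag{A1}
$$

Under $\mu$, the overlap $t=\langle x|\psi|x\rangle$ has density $(d-1)(1-t)^{d-2}$. The unitaries that fix $\psi$ split the traceless Hermitian operators into three inequivalent irreducible subspaces:

- the blocks connecting $\psi$ with its complement, of dimension $2(d-1)$;
- the traceless operators on the complement, of dimension $d(d-2)$;
- the line spanned by $\psi-1/d$.

The second subspace is absent when $d=2$. For unit $H$ in these subspaces, the means of $\langle x|H|x\rangle^2$ at fixed $t$ are, respectively,

$$
\frac{t(1-t)}{d-1},\qquad\frac{(1-t)^2}{d(d-1)},\qquad\frac{(1-td)^2}{d(d-1)}.
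$$

The corresponding eigenvalues of $\bar{\mathcal F}(\psi+u)$ are

$$
b=1-du\,I_{d-1},\qquad c=I_d,\qquad
\beta=\int_0^1\frac{(1-td)^2(1-t)^{d-2}}{t+u}\,\mathrm dt .
$$

As in Ref. [3], it follows that

$$
\mathcal E_{\rm cov}(\psi+u)=\frac{2(d-1)}b+\frac{d(d-2)}c+\frac1\beta .
$$

Equation (A1) gives $1-du\,\ell\le b\le1$ and $c\le\ell$. Also,

$$
c\ge\int_0^{1/d}\frac{1-td}{t+u}\,\mathrm dt\ge\ell-1 .
$$

Finally,

$$
\beta-c=(d-1)\int_0^1\frac{t[(d+1)t-2](1-t)^{d-2}}{t+u}\,\mathrm dt .
$$

The numerator has integral zero and changes sign once, from negative to positive. Since $1/(t+u)$ decreases, $\beta\le c$. The integrand is at least $-2(1-t)^{d-2}$, so $\beta\ge c-2$.

The inequalities $b\le1$ and $\beta\le c\le\ell$ prove Eq. (6).

For the second claim, we sharpen the lower bound on $\beta$. Let $q(t)=(d-1)[(d+1)t-2](1-t)^{d-2}$, and let $t_0=2/(d+1)$ be the point where it changes sign. The factor $t/(t+u)$ is increasing, so

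$$
\beta-c\ge\frac{t_0}{t_0+u}\int_0^1q(t)\,\mathrm dt=-\frac{t_0}{t_0+u}\,\frac{d-1}{d}\ge-1 .
$$

Hence $\beta\ge\ell-2$. For $\ell\ge3$ we have $du\,\ell=\ell/(e^\ell-1)<1/6$, and

$$
\mathcal E_{\rm cov}(\psi+u)\le\frac{2(d-1)}{1-\ell/(e^\ell-1)}+\frac{(d-1)^2}{\ell-2}
=2(d-1)+\frac{(d-1)^2}\ell+O\Big(\frac{d^2}{\ell^2}\Big).\qquad∎
$$

## Appendix B: Proof of Lemma 2

Let $\hat\rho$ be the CLE and $Z=\|\hat\rho-\rho\|_\infty$. For a unit vector $v$ and a covariant outcome $x$, Hölder's inequality and the Haar moments give

$$
\mathrm E\big[(d+1)|\langle v|x\rangle|^2\big]^m\le\frac{d(d+1)^m(m+1)!}{d(d+1)\cdots(d+m)}\le(m+1)! .
$$

These variables are thus subexponential with an absolute constant. The unit sphere has a $1/4$-net of at most $9^{2d}$ points, and the norm of a Hermitian operator is at most twice the largest absolute value of its quadratic form on that net. Bernstein's inequality and a union bound [20] give

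$$
\Pr(Z>\tau)\le2\cdot9^{2d}\exp\big(-c'k\min\{\tau,\tau^2\}\big)
$$

for an absolute $c'>0$. Integration yields $\mathrm EZ^2=O(d/k)$ for $k\ge d$.

Let $a=\operatorname{tr}[(1-R)P]$. Then $\|R-P\|^2=2a$, and $R-P$ has rank at most $2r$. The choice of $R$ implies $\operatorname{tr}[\hat\rho(R-P)]\ge0$, so

$$
\frac sr\,a=\operatorname{tr}[\rho(P-R)]\le\operatorname{tr}[(\hat\rho-\rho)(R-P)]\le2Z\sqrt{ra}.
$$

It follows that $\operatorname{tr}[(1-R)\rho]\le1-s+sa/r\le1-s+4r^2Z^2/s$. Taking expectations proves Eq. (7). ∎

## Appendix C: Proof of Lemma 3

The identities $\sum_aE_a^2=d$ and $\sum_aE_a\rho E_a=1$ imply

$$
\sum_a\nabla_a^2p=-\sum_a\langle x|[E_a,[E_a,\rho]]|x\rangle=2(1-dp).
$$

By Haar invariance, $\nabla_a(g\nabla_ap)$ has orbit average zero. Summing over $a$ proves Eq. (8).

Since $(\lambda_{\max}-\rho)(\rho-\lambda_{\min})\ge0$,

$$
|\nabla p|^2=\|[\rho,\Pi_x]\|^2=2\big(\langle x|\rho^2|x\rangle-p^2\big)\le2(\lambda_{\max}-p)(p-\lambda_{\min})\le2\kappa p .
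$$

This is Eq. (9).

For Eq. (10) we use the argument of Braunstein and Caves [21]. Let $A=\sum_av_aE_a$, and let the Hermitian operator $\Lambda$ solve $i[A,\rho]=(\Lambda\rho+\rho\Lambda)/2$. Then

$$
(v\cdot\nabla p)^2=\big(\operatorname{Re}\langle x|\Lambda\rho|x\rangle\big)^2\le p\,\langle x|\Lambda\rho\Lambda|x\rangle .
$$

Divide by $p$ and integrate. In an eigenbasis of $\rho$, we obtain

$$
\int d\nu\,\frac{(v\cdot\nabla p)^2}p\le\operatorname{tr}(\rho\Lambda^2)=2\sum_{j,k}\frac{(\lambda_j-\lambda_k)^2}{\lambda_j+\lambda_k}|A_{jk}|^2\le2\kappa|v|^2 .
$$

Thus the map $v\mapsto v\cdot\nabla p/p$ into $L^2(p\,d\nu)$ has squared norm at most $2\kappa$. Its adjoint has the same norm. Applying the adjoint to each real component of $h$ gives the second inequality in Eq. (10). ∎
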